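# A Short Proof of the Intra-class Variance Bound for Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier may abstain on inputs about which it is unsure. Wu et al. (2024) state a generalization bound for such classifiers that involves the intra-class variance of the features, and derive it by a PAC-Bayesian perturbation argument. We show that, for a fixed model, their inequality follows with the same constants from one application of Hoeffding's inequality. The surrogate loss must dominate the true loss, as they assert it does, and the abstention penalty must satisfy $\lambda\le4\sqrt2$. Neither condition can be dropped and the value $4\sqrt2$ is sharp, so the unrestricted statement is false. The inequality also fails if the classification layer may depend on the training set. For that case, a short symmetrization argument gives a corrected bound that holds for all classification layers simultaneously.

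## 1. Introduction

When errors are costly, a classifier should be allowed to withhold its prediction. Selective classification studies the resulting trade-off between error and abstention (Chow, 1970; El-Yaniv & Wiener, 2010). A natural question is how the features of a deep network affect this trade-off on unseen data.

Wu et al. (2024, Theorem 4.1) bound the expected selective loss by an empirical margin loss plus a term that grows with the intra-class variance. Their argument, the only one we know of, uses the PAC-Bayesian theorem, a truncated posterior, an intermediate margin loss, a Gaussian perturbation estimate and a Kullback–Leibler (KL) computation.

In this work, we start from a rescaling observation. Shrinking the features and enlarging the last layer leaves the classifier unchanged, but sends both model-dependent terms of the bound to zero. A bound valid for all networks therefore cannot rely on these terms, and what remains is a concentration inequality. This leads to three results.

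- **Fixed model.** The published inequality has a three-line proof for every $\lambda\le4\sqrt2$ (Theorem 4.1).
- **Trained classification layer.** A uniform bound of the same form holds once a missing factor is restored (Theorem 4.2). The class means can be confined to a logarithmic term (Corollary 4.3).
- **Limits.** The published inequality fails for larger $\lambda$, for a confidence that is not measured from its threshold, and for a trained classification layer (Proposition 4.4).

We therefore do not prove the theorem in the generality in which it is printed. The counterexamples show that no such proof exists.

## 2. Related Work

### 2.1. Selective Classification

Geifman & El-Yaniv (2017) obtained selective deep classifiers by thresholding the largest softmax output, called the Softmax Response (SR). Cortes et al. (2016) introduced the Max Hinge loss for a classifier paired with a real-valued rejection function, and proved Rademacher bounds for such pairs. The pointwise inequality (2) below is theirs. Wu et al. (2024) combined this loss with the PAC-Bayesian method of Neyshabur et al. (2018).

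### 2.2. Margin Bounds

Truncating the loss, symmetrizing, and taking a union bound over scales is the standard route to margin bounds (Koltchinskii & Panchenko, 2002; Bartlett & Mendelson, 2002). We follow it for Theorem 4.2. The Gaussian comparison and the Frobenius norm estimate in that proof are due to Maurer (2016), who extended an argument of Meir & Zhang (2003). We prove both in full. For classification without abstention, Zhu et al. (2026) give a closely related Rademacher bound in terms of class means and within-class spread. Our last counterexample combines layer rescaling (Dinh et al., 2017) with fitting random labels (Zhang et al., 2017).

These tools are all known. Our contribution is to use them to replace the argument of Wu et al. and to identify the limits of their inequality.

## 3. Selective Classification Problem

Let $\mathcal D$ be a distribution on $\mathcal X\times\{1,\dots,k\}$, with $k\ge2$, and let $S$ consist of $m$ independent draws from $\mathcal D$. We write $\mathbb E_S$ for the average over $S$. A selective model consists of a classifier $f:\mathcal X\to[0,1]^k$ and a confidence function $g$. It predicts $\hat y=\arg\max_jf_j(x)$ if $g(x)\ge h$, and abstains otherwise. With an abstention penalty $\lambda>0$, its loss is

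$$L_0=I[\hat y\ne y]\,I[g(x)\ge h]+\lambda\,I[g(x)<h].$$

Thus $0\le L_0\le M$, where $M=\max\{1,\lambda\}$.

The network is $f=l\circ c$, where $c:\mathcal X\to\mathbb R^d$ is the feature map and $l$ is the classification layer. This layer has a weight matrix $W\in\mathbb R^{k\times d}$, and $\|l\|=\|W\|$ is its Frobenius norm. We assume $\mathbb E\|c(x)\|^2<\infty$. The class means and the intra-class variance are

$$\mu_i=\mathbb E[c(x)\mid y=i],\qquad V=\operatorname{Var}_{\rm intra}[c(x)]=\frac1k\sum_{i=1}^k\mathbb E\big[\|c(x)-\mu_i\|^2\mid y=i\big].$$

## 4. Theoretical Analysis

Fix $\rho,\rho',\alpha,\beta,\lambda>0$ and $\delta\in(0,1)$. For $\delta\ge1$ there is nothing to prove. With the margin $\gamma=f_y(x)-\max_{j\ne y}f_j(x)$, the Max Hinge loss is

$$L_{\rm MH}=\max\Big\{0,\ \ 1+\frac\alpha2\Big(\frac{g(x)}{\rho'}-\frac\gamma\rho\Big),\ \ \lambda\Big(1-\frac{\beta g(x)}{\rho'}\Big)\Big\}.$$

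Put

$$\Delta=\mathbb E_{\mathcal D}[L_0]-\mathbb E_S[L_{\rm MH}],\qquad\tilde\rho=\min\Big\{\frac\rho{4\alpha},\ \frac{\rho'}{4\beta\lambda+2\alpha}\Big\}.$$

After common factors are cancelled, the theorem of Wu et al. asserts that, for a given model and with probability at least $1-\delta$,

$$\Delta\le4\sqrt{\frac{T+\ln(6m/\delta)}m},\qquad T=\frac V{\tilde\rho^2}+\frac4{\|l\|^2}.\tag{1}$$

**The threshold.** Wu et al. introduce $L_{\rm MH}$ as an upper bound on $L_0$, although its formula does not involve $h$. To make this correct, we measure confidence from the threshold: we replace $g$ by $g-h$ and $h$ by $0$, which leaves $L_0$ unchanged. Then

$$L_0\le L_{\rm MH}.\tag{2}$$

Indeed, an accepted error has $g\ge0\ge\gamma$, so the second entry of the maximum is at least $1$. An abstention has $g<0$, so the third entry exceeds $\lambda$. We keep this convention except in Proposition 4.4(a).

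### 4.1. A Fixed Model

**Theorem 4.1.** *Let the model be fixed independently of $S$. With probability at least $1-\delta$,*

$$\Delta\le M\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

*Consequently, (1) holds for every $\lambda\le4\sqrt2$. For larger $\lambda$, it holds with $\lambda/\sqrt2$ in place of the leading $4$.*

The proof, in Appendix B.1, applies Hoeffding's inequality to $L_0$. It uses only (2), so it also covers an unshifted confidence whenever (2) holds. Nothing is assumed about the architecture, the class probabilities or the class means. The range $\lambda\le4\sqrt2$ includes every penalty for which an abstention costs no more than an error.

### 4.2. A Trained Classification Layer

The argument of Wu et al. perturbs only the last layer, and aims at a conclusion for all weights of that layer. To treat this stronger reading, fix $c$ independently of $S$ and let

$$f(x)=F(Wc(x)),\qquad g(x)=G(Wc(x)),$$

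where $F$ and $G$ are fixed and $1$-Lipschitz in the Euclidean norm. Softmax with the SR confidence qualifies, since the softmax Jacobian $\operatorname{diag}(p)-pp^\top$ lies between $0$ and the identity. Let $C=\sqrt{(\pi+M^2)/2}$. Then $C<1.5$ for $\lambda\le1$, and $C<4$ for $\lambda\le5$.

**Theorem 4.2.** *For every $\lambda>0$, with probability at least $1-\delta$, all $W$ satisfy*

$$\Delta\le C\sqrt{\frac{k\|l\|^2\,\mathbb E\|c(x)\|^2/\tilde\rho^2+\ln(6m/\delta)}m}.$$

To compare this with (1), consider three conditions that Wu et al. use in their proof but omit from their statement:

1. The classes are equally likely.
2. The features are centered.
3. The average $D^2$ of $\|\mu_i-\mu_j\|^2$ over $i\ne j$ is at most $4\tilde\rho^2/\|l\|^2$.

The first two give $\mathbb E\|c(x)\|^2=V+\frac{k-1}{2k}D^2$, and the third bounds this by $\tilde\rho^2T$. Under these conditions, Theorem 4.2 gives

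$$\Delta\le C\sqrt{\frac{k\|l\|^2\,T+\ln(6m/\delta)}m}.\tag{3}$$

In particular, (1) itself holds simultaneously for all such layers with $C^2\max\{1,k\|l\|^2\}\le16$.

The extra factor $k\|l\|^2$ in (3) is the product of two factors omitted from the original calculation. A $k\times d$ matrix $U$ with independent $\mathcal N(0,\sigma^2)$ entries satisfies $\mathbb E\|Uz\|^2=k\sigma^2\|z\|^2$, where Wu et al. use $\sigma^2\|z\|^2$. The KL divergence between $\mathcal N(W,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$ is $\|l\|^2/(2\sigma^2)$, where they use $1/(2\sigma^2)$.

Condition 3 asks the class means to be close together, which is undesirable for classification. Conditions 2 and 3 can both be removed at the cost of a term logarithmic in the means.

**Corollary 4.3.** *Suppose the classes are equally likely, and let $R=\max_i\|\mu_i\|$. With probability at least $1-\delta$, all $W$ satisfy*

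$$\Delta\le C\sqrt{\frac{k\|l\|^2V/\tilde\rho^2+2k^2\ln\big(2+2\sqrt{km}\,R\|l\|/\tilde\rho\big)+\ln(6m/\delta)}m}+\frac1{\sqrt m}.$$

Both results are proved in Appendix B.2. We do not claim that their dependence on $k$ is optimal.

### 4.3. Necessity of the Conditions

**Proposition 4.4.** *In each of the following cases, there are a distribution, a model and values of the remaining parameters for which (1) fails with probability greater than $\delta$.*

*(a) $\lambda>0$ is arbitrary, the model is fixed, and $L_{\rm MH}$ is evaluated at the unshifted confidence $g\in[0,1]$.*

*(b) $\lambda>4\sqrt2$ is arbitrary, the model is fixed, and (2) holds.*

*(c) $\lambda>0$ is arbitrary, $c$ is fixed, (2) and conditions 1–3 hold, and $W$ depends on $S$.*

The examples, in Appendix B.3, use two equally likely classes, a ReLU network, softmax outputs and the SR confidence.

## 5. Conclusion

For a fixed model, the bound of Wu et al. follows from Hoeffding's inequality over the whole range of penalties in which it is valid. The intra-class variance becomes relevant when the classification layer is trained, and it then appears multiplied by the squared norm of that layer. Neither our argument nor the original one covers a feature map trained on the same sample.

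## Appendix A. Table of Notations

| Sign | Description |
|---|---|
| $k,\ m$ | Number of classes and sample size |
| $c,\ W$ | Feature map and weights of the classification layer $l$ |
| $\mu_i,\ V$ | Class means and intra-class variance |
| $\Delta$ | Expected selective loss minus empirical Max Hinge loss |
| $\tilde\rho$ | $\min\{\rho/(4\alpha),\ \rho'/(4\beta\lambda+2\alpha)\}$ |
| $T$ | Model-dependent term of (1) |
| $M,\ C$ | $\max\{1,\lambda\}$ and $\sqrt{(\pi+M^2)/2}$ |

## Appendix B. Theorem Proofs

We cite one result, the bounded differences inequality (McDiarmid, 1989). If a function $\Phi$ of $m$ independent observations changes by at most $M/m$ when any one observation is replaced, then with probability at least $1-\delta$,

$$\Phi\le\mathbb E\Phi+M\sqrt{\ln(1/\delta)/(2m)}.\tag{4}$$

For an average, this is the inequality of Hoeffding (1963).

### B.1. Proof of Theorem 4.1

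The variable $\Phi=\mathbb E_{\mathcal D}[L_0]-\mathbb E_S[L_0]$ has mean zero, and $L_0\in[0,M]$. By (2) and Hoeffding's inequality, with probability at least $1-\delta$,

$$\Delta\le\Phi\le M\sqrt{\frac{\ln(1/\delta)}{2m}}\le\frac M{\sqrt2}\sqrt{\frac{T+\ln(6m/\delta)}m}.$$

Finally, $M/\sqrt2\le4$ when $\lambda\le4\sqrt2$. ∎

### B.2. Proofs of Theorem 4.2 and Corollary 4.3

Regard $\min\{M,L_{\rm MH}\}$ as a function $\varphi(v,y)$ of the logits $v=Wc(x)$. By (2), we have $L_0\le\varphi\le L_{\rm MH}$, so

$$\Delta\le(\mathbb E_{\mathcal D}-\mathbb E_S)\,\varphi(Wc(x),y).\tag{5}$$

As functions of $v$, the confidence is $1$-Lipschitz and the margin is $2$-Lipschitz. Each of $\alpha/(2\rho')$, $\alpha/\rho$ and $\lambda\beta/\rho'$ is at most $1/(4\tilde\rho)$. Hence $\varphi$ is $1/(2\tilde\rho)$-Lipschitz in $v$. Theorem 4.2 now follows from (5) and the next lemma with $z=c(x)$.

**Lemma B.1.** *Let $z=z(x,y)\in\mathbb R^d$ be a fixed function with $s^2=\mathbb E\|z\|^2<\infty$. Let $\varphi(v,y)\in[0,M]$ be any fixed function that is $1/(2\tilde\rho)$-Lipschitz in $v\in\mathbb R^k$. Put $K(W)=k\|W\|^2s^2/\tilde\rho^2$. With probability at least $1-\delta$, all $W$ satisfy*

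$$(\mathbb E_{\mathcal D}-\mathbb E_S)\,\varphi(Wz,y)\le C\sqrt{\frac{K(W)+\ln(6m/\delta)}m}.$$

*Proof.* If $s=0$, then $z=0$ almost surely and Hoeffding's inequality suffices. Otherwise fix $j\in\{1,\dots,2m\}$, let all suprema range over the ball $\{K(W)\le j\}$, and put

$$\Phi_j=\sup_W\,(\mathbb E_{\mathcal D}-\mathbb E_S)\,\varphi(Wz,y).$$

Write $\mathbb E_{\mathcal D}$ as the expected average over an independent copy of $S$, and move that expectation outside the supremum. Swapping the $i$-th points of the two samples according to independent uniform signs $\varepsilon_i$ preserves their joint law. Therefore

$$\mathbb E\Phi_j\le\frac2m\,\mathbb E\sup_W\sum_{i=1}^m\varepsilon_i\varphi(Wz_i,y_i).$$

We remove $\varphi$ one term at a time, following Maurer (2016). Let $\zeta\sim\mathcal N(0,I_k)$ and $a=\sqrt{\pi/2}/(2\tilde\rho)$, so that $a\,\mathbb E|\langle\zeta,v\rangle|=\|v\|/(2\tilde\rho)$. For fixed $(z,y)$ and any bounded function $A$ on the ball,

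$$\begin{aligned}
2\,\mathbb E_\varepsilon\sup_W\,[A(W)+\varepsilon\varphi(Wz,y)]
&=\sup_{W,W'}\,[A(W)+A(W')+\varphi(Wz,y)-\varphi(W'z,y)]\\
&\le\mathbb E_\zeta\sup_{W,W'}\,[A(W)+A(W')+a|\langle\zeta,Wz-W'z\rangle|]\\
&=2\,\mathbb E_\zeta\sup_W\,[A(W)+a\langle\zeta,Wz\rangle].
\end{aligned}$$

In the last step, the symmetry between $W$ and $W'$ removes the absolute value, and $-\zeta$ has the same law as $\zeta$.

Apply this for $i=1,\dots,m$ with independent vectors $\zeta_i$, each time conditioning on the other terms and taking $A$ to be their sum. Since $\mathbb E\|\sum_i\zeta_iz_i^\top\|^2=mks^2$ and the ball has radius $\tilde\rho\sqrt{j/(ks^2)}$, Cauchy–Schwarz gives

$$\mathbb E\Phi_j\le\frac{2a}m\,\mathbb E\sup_W\Big\langle W,\sum_i\zeta_iz_i^\top\Big\rangle\le\frac{2a}m\,\tilde\rho\sqrt{jm}=\sqrt{\frac{\pi j}{2m}}.$$

By (4), a union bound and Cauchy–Schwarz, with probability at least $1-\delta$, every $j\le2m$ satisfies

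$$\Phi_j\le\sqrt{\frac{\pi j}{2m}}+M\sqrt{\frac{\ln(2m/\delta)}{2m}}\le C\sqrt{\frac{j+\ln(2m/\delta)}m}.$$

If $K(W)<2m$, take $j=\lfloor K(W)\rfloor+1$ and use $1+\ln2<\ln6$. If $K(W)\ge2m$, the claimed bound exceeds $C\sqrt2>M$ and holds trivially. ∎

*Proof of Corollary 4.3.* Let $z=c(x)-\mu_y$, so that $\mathbb E\|z\|^2=V$, and let $\eta=\tilde\rho/\sqrt{km}$. For each $N\in\mathbb Z^{k\times k}$, with columns $N_1,\dots,N_k$, apply Lemma B.1 with

$$\varphi_N(v,y)=\varphi(v+\eta N_y,y),\qquad\delta_N=\delta\prod_{i,j}(2+2|N_{ij}|)^{-2}.$$

Since $\sum_{n\in\mathbb Z}(2+2|n|)^{-2}<1$, all these bounds hold together with probability at least $1-\delta$.

Given $W$, obtain $N_y$ by rounding each coordinate of $W\mu_y/\eta$ toward zero. Then $|N_{ij}|\le R\|l\|/\eta$, so

$$\ln(\delta/\delta_N)\le2k^2\ln(2+2R\|l\|/\eta).$$

Also $\|\eta N_y-W\mu_y\|\le\tilde\rho/\sqrt m$, so $\varphi_N(Wz,y)$ and $\varphi(Wc(x),y)$ differ by at most $1/(2\sqrt m)$. Substituting one for the other in both averages of (5) costs at most $1/\sqrt m$. ∎

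### B.3. Proof of Proposition 4.4

Take two equally likely labels, $f=\operatorname{softmax}(Wc(x))$, $\alpha=\beta=1$, $\rho'=1/10$ and $\rho=1/100$. Whenever $\gamma\ge1/2$ and $g\le1$, the second entry of $L_{\rm MH}$ is negative, and

$$L_{\rm MH}=\lambda\max\{0,1-10g\}.\tag{6}$$

For (a) and (b), let $x=e_y\in\mathbb R^2$, $c(x)=\operatorname{ReLU}(x)=x$ and $W=\operatorname{diag}(\ln3,\ln7)$. Then $V=0$, and both classes are predicted correctly with $\gamma\ge1/2$. The SR equals $3/4$ on class 1 and $7/8$ on class 2.

**(a)** Let $g$ be the unshifted SR and let $h=9/10$. The model always abstains, so $L_0=\lambda$, while (6) gives $L_{\rm MH}=0$. Thus $\Delta=\lambda$ on every sample. For fixed $\delta$, the right side of (1) tends to zero as $m\to\infty$.

**(b)** For $m\ge4$, let $g=\mathrm{SR}-3/4-1/(10m)$, with threshold zero. On class 1, $L_0=\lambda$ and $L_{\rm MH}=\lambda(1+1/m)$. On class 2, both losses vanish. If a fraction $q$ of the sample belongs to class 1, then

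$$\Delta\ge\lambda(1/2-q-1/m).$$

Let $J(q)=q\ln(2q)+(1-q)\ln(2-2q)$. As $q\to1/2$, we have $J(q)\sim2(1/2-q)^2$. Since $\lambda>4\sqrt2$, we can fix a rational $q\in(0,1/2)$ with $\lambda(1/2-q)>4\sqrt{J(q)}$.

Let $qm$ be an integer. It is the mode of $\operatorname{Bin}(m,q)$, so its probability under that law is at least $1/(m+1)$. Its probability under $\operatorname{Bin}(m,1/2)$ is $e^{-mJ(q)}$ times as large, and therefore exceeds

$$\delta=e^{-mJ(q)}/(m+2).$$

With this $\delta$, the right side of (1) tends to $4\sqrt{J(q)}$. Hence (1) fails with probability greater than $\delta$ for all large such $m$.

**(c)** Let $x$ be uniform on $\{\pm e_1,\dots,\pm e_{m^2}\}$ and independent of $y$. Let

$$c(x)=\tilde\rho\,\big(\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)\big)=\tilde\rho x.$$

Then $\mu_1=\mu_2=0$ and $V=\tilde\rho^2$, so conditions 1–3 hold. With $g=\mathrm{SR}-1/2$, the model never abstains, and $\mathbb E_{\mathcal D}[L_0]=1/2$ for every $W$.

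With probability at least $1-\binom m2/m^2>1/2$, the sample points lie on distinct coordinate axes. On that event, choose $W$ so that $Wc(x_i)=(\ln3)\,e_{y_i}$ for every $i$. Each sample point then has $\gamma=1/2$ and $g=1/4$, so (6) gives $\Delta=1/2$. Moreover, $\|l\|\ge1/\tilde\rho$, so $T\le1+4\tilde\rho^2\le2$. Thus (1) fails for $\delta=1/2$ and all large $m$. ∎
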